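# Spectral densities from Gaussian quadrature: local and optimal bounds for the derivative rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature returns a discrete measure, while many applications need a density. We analyze the estimator that divides each Gaussian quadrature weight by a central difference of the nodes. Suppose a measure is close to a smooth density on an interval, and is arbitrary elsewhere. We bound the relative error of the estimator in terms of the local node spacing $h$. The error is $O(h^\alpha)$ for $C^\alpha$ densities, and is exponentially small in the number of nearby nodes for analytic densities. The constants do not depend on the rest of the measure. This proves a local form of the derivative rule conjecture of Heller and Reinhardt, including the exponential convergence observed numerically. The bounds extend to finite matrices and random starting vectors. We also show that both rates are optimal near every individual measure, even among adaptive matrix-vector algorithms.

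## 1. Introduction

We study the recovery of a density from the cumulative empirical spectral measure (CESM)
$$\Phi(x)=\frac1n\sum_{j=1}^n \mathbb 1(\lambda_j\le x)$$
of a real symmetric $n\times n$ matrix $\mathbf A$ that is accessed through matrix-vector products.

Stochastic Lanczos quadrature (SLQ) has two stages. It first replaces $\Phi$ by the average $\langle\Psi_\ell\rangle$ of $m$ weighted CESMs $\Psi_\ell(x)=\mathbf v_\ell^{\mathsf T}\mathbb 1(\mathbf A\le x)\mathbf v_\ell$, where the $\mathbf v_\ell$ are independent and uniform on the unit sphere. It then uses $k$ Lanczos steps to compute the $k$-point Gaussian rule of each $\Psi_\ell$.

When $\Phi$ is close to a distribution with a smooth density $w$, one would like to recover $w$ itself. Chen, Trogdon and Ubaru [CTU22, §4.3] show by example that both standard approaches have drawbacks. Convolving the SLQ output with a kernel fails when different parts of the spectrum need different bandwidths. The kernel polynomial method (KPM) does very well if its reference measure is fitted to the bands and spikes of the spectrum, but these must be known in advance. They ask for a rigorous treatment of this problem in stronger metrics, such as total variation, including what it should mean for a discrete spectrum to be close to a smooth density.

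We answer this question using an old heuristic from scattering theory. Let $\theta_1<\dots<\theta_k$ and $\omega_1,\dots,\omega_k$ be the nodes and weights of a Gaussian rule. The *derivative rule* asserts that $w(\theta_j)\approx\omega_j/(\mathrm d\theta_j/\mathrm dj)$. We interpret the derivative as the central difference of order $2r$,
$$\nabla_r\theta_j=\sum_{s=1}^r c_s(\theta_{j+s}-\theta_{j-s}),\qquad c_s=\frac{(-1)^{s+1}(r!)^2}{s\,(r-s)!\,(r+s)!}.$$
This is the derivative at $0$ of the polynomial interpolating $s\mapsto\theta_{j+s}$ at $s=-r,\dots,r$. Note that $|c_s|\le 1/s$.

> **Algorithm 1.1 (SLQ with the derivative rule).** Input: $\mathbf A,m,k,r$.
> 1. For $\ell=1,\dots,m$, sample $\mathbf v_\ell$ and compute the $k$-point Gaussian rule of $\Psi_\ell$.
> 2. Average these rules, and compute the $k$-point Gaussian rule $(\theta_j,\omega_j)$ of the average.
> 3. Return $\hat w_j=\omega_j/\nabla_r\theta_j$ for $r<j\le k-r$.

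Step 2 uses no products with $\mathbf A$. It yields the Gaussian rule of $\langle\Psi_\ell\rangle$, since that rule depends only on the moments through degree $2k-1$.

Suppose $w$ is $C^\alpha$ on a length scale $R$ near $\theta_j$, and the nodes there have spacing $h\ll R$. For fixed $r>\alpha/2$, our main bound has the form
$$\left|\frac{\hat w_j}{w(\theta_j)}-1\right|\lesssim\Big(\frac hR\Big)^\alpha+\big(\text{local discrepancy between }\Phi\text{ and }w\big)+\sqrt{\frac{\ln n}{m\,n\,w(\theta_j)\,h}}.$$
Distant gaps, outliers, spikes and the norm of $\mathbf A$ enter only through the observed spacing $h$.

### 1.1. Notation

We identify distribution functions with measures. We write $z=x+iy$, $f^\sharp(z)=\overline{f(\bar z)}$, and $\mathcal C[\nu](z)=\int(t-z)^{-1}\,\mathrm d\nu(t)$. A *Herglotz function* is an analytic self-map $f$ of the upper half-plane. By the Schwarz–Pick lemma it satisfies
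$$|f'(z)|/|f(z)|\le 1/y.\tag{1.1}$$
We fix a non-integer $\alpha>0$. The $C^\alpha$ norm is the sum of the sup norms of the derivatives through order $\lfloor\alpha\rfloor$ and the Hölder seminorm of the last one. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$. We assume exact arithmetic.

## 2. Background

### 2.1. Past theoretical analysis

Guarantees for spectrum approximation by SLQ and KPM are mostly stated in Wasserstein distance [CTU21, BKM22, CTU22, BJMMR25]. The worst-case rate $1/k$ in that metric is optimal [MMSUW26]. Such bounds do not give relative accuracy for a density, particularly where the density is small.

The derivative rule is due to Heller [Hel73]; see also [YR75]. Broad [Bro78] related it to the phase of a function of the second kind, which interpolates the nodes but depends on the unknown measure. Reinhardt [Rei18] formulated the *derivative rule conjecture*. He verified it for Chebyshev weights, outlined a leading-order argument for the Nevai–Blumenthal class, and observed exponential convergence numerically.

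The closest rigorous result is due to Eichinger, Lukić and Simanek [ELS21]; see also [ELW24]. For a fixed determinate measure and under a purely local hypothesis, their universality theorem implies $\omega_j/(\theta_{j+1}-\theta_j)\to w$. It gives no rate. Gilboa and Peled [GP14] obtain quantitative estimates for a related quantity when the weight is regular and bounded below on all of $[-1,1]$. Riemann–Hilbert methods give precise asymptotics under global structural assumptions on the measure [KMVV04, DT21].

### 2.2. Our contributions

Our main result, Theorem 3.6, is a nonasymptotic error bound of arbitrary order for the derivative rule. Its hypotheses concern a single interval and allow the measure to be discrete. Corollary 3.7 gives exponential convergence for analytic densities, with absolute constants. Theorem 3.9 covers Algorithm 1.1. Theorem 3.10 and Corollary 3.11 give matching lower bounds near each measure. In Section 4 we obtain total variation error $O(k^{-3})$ for spectra with several unknown bands, where Chebyshev KPM has error $\Omega(k^{-3/2})$.

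The proof shows that the nodes are close to the points where an analytic phase crosses $\pi\mathbb Z$. The quadrature error for the resolvent has no zeros in the upper half-plane. This lets us continue the phase to a disc whose size does not shrink with $h$, and a positivity argument then controls all its derivatives.

### 2.3. Other algorithms

High-order smoothing kernels recover smooth densities from resolvents [CHT21] or from Chebyshev moments [YMH+25]. The former requires shifted linear solves. The resolution of the latter is set by an interval containing the whole spectrum. Differentiating a spline fitted to the Lanczos distribution function is closer to our approach, and works well in experiments [LSY16, RY26].

### 2.4. Gaussian quadrature

Let $\Upsilon$ be a positive measure with finite moments and more than $k$ support points. Let $\Upsilon_k$ be its $k$-point Gaussian rule, and let $p_0,p_1,\dots$ be its orthonormal polynomials. Define
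$$p(z)=\prod_{j=1}^k(z-\theta_j),\qquad K(z)=\sum_{s<k}|p_s(z)|^2,\qquad D=\mathcal C[\Upsilon-\Upsilon_k],\qquad G=p^2D.$$
Recall that $1/K(z)$ is the minimum of $\int|q|^2\,\mathrm d\Upsilon$ over polynomials with $\deg q<k$ and $q(z)=1$, and that $\omega_j=1/K(\theta_j)$. Since each $p_s$ has real zeros, $K(x+iy)$ is nondecreasing in $|y|$.

**Lemma 2.1.**

(a) $pD=\mathcal C[p\Upsilon]$ and $G=\mathcal C[p^2\Upsilon]$. In particular $G$ is Herglotz, and $D\neq0$ for $y>0$.

(b) $|D(z)|\le 2/(yK(z))\le 2/(yK(x))$ for $y>0$.

(c) $|\Upsilon(x)-\Upsilon_k(x)|\le 1/K(x)$ for real $x$, and $\omega_j\le\Upsilon((\theta_{j-1},\theta_{j+1}))$.

(d) $1/K(x)\le\omega_j+\omega_{j+1}$ for $x\in[\theta_j,\theta_{j+1}]$.

*Proof.* If $\deg q\le2k$, the rule integrates $(q(t)-q(z))/(t-z)$ exactly. Hence $qD=\mathcal C[q(\Upsilon-\Upsilon_k)]$. Taking $q=p$ and $q=p^2$ gives (a). Taking the square of the minimizer for $1/K(z)$ gives (b). Part (c) consists of the Chebyshev–Markov–Stieltjes inequalities [Akh65, Ch. 2].

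For (d), let $l_j$ be the Lagrange polynomials of the nodes. Then $l_j+l_{j+1}\ge1$ on $[\theta_j,\theta_{j+1}]$ by [ET40, Lemma IV], and $\int(l_j+l_{j+1})^2\,\mathrm d\Upsilon=\omega_j+\omega_{j+1}$. ∎

## 3. Main bounds

We make no attempt to optimize constants. Fix an interval $I=[x_0-R,x_0+R]$.

**Definition 3.1.** Let $0\le\Lambda\le1$. A function $w$ with $w(x_0)>0$ is *$(R,\Lambda)$-regular at $x_0$* if
$$w(x_0+Rt)=w(x_0)\big(w_0(t)+w_1(t)\big),\qquad t\in[-1,1],$$
for real functions $w_0,w_1$ such that $w_0$ extends analytically to the unit disc with $|w_0|\le2$, and $\|w_1\|_{C^\alpha[-1,1]}\le\Lambda$.

A positive $C^\alpha$ function is regular for small enough $R$. If it is analytic, one can take $\Lambda=0$. The next definition measures how close a possibly discrete measure is to $w$.

**Definition 3.2.** The *discrepancy of $\Upsilon$ at scale $h$* is
$$\sigma_\Upsilon(h)=\sup_{J\subset I}\frac{\big|\Upsilon(J)-\int_Jw\big|}{w(x_0)\sqrt{h(h+|J|)}},$$
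where $J$ ranges over intervals.

For an interval $J$, let $\operatorname{gap}(J)$ be the greatest length of an open subinterval containing no node. Let $b$ and $c_0$ be small constants depending only on $\alpha$, chosen in that order below. Write $I_a=[x_0-abR,\,x_0+abR]$.

**Assumption 3.3.** The function $w$ is $(R,\Lambda)$-regular at $x_0$. With $h=\operatorname{gap}(I_4)$ and $\sigma=\sigma_\Upsilon(h)$,
$$\operatorname{gap}(I)\le c_0R\qquad\text{and}\qquad\sigma\le c_0.$$

The first inequality asks for a constant number of nodes spread over $I$, and can be checked from the output. The second is automatic if $\Upsilon$ has density $w$ on $I$.

Gaussian rules commute with affine changes of variable and with scaling of the measure. In proofs we therefore normalize
$$x_0=0,\qquad bR=1,\qquad \pi w(0)=1.$$
Then $I_a=[-a,a]$, and $h\le c_0/b$ is as small as we wish. With an absolute constant,
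$$\Upsilon(J)\lesssim|J|+h\qquad\text{for intervals }J\subset I.\tag{3.1}$$

Our first lemma removes the part of $\Upsilon$ outside $I$, however large it is.

**Lemma 3.4.** Fix $\kappa\in(0,1)$ and put $\eta=\kappa h$. Let $b$ be small enough, let $c_0$ be small enough in terms of $b$ and $\kappa$, and suppose Assumption 3.3 holds. Then $D=M-F$, where
$$F(z)=a_0+\sum_{\theta_j\in(-R/2,R/2]}\frac{\omega_j}{\theta_j-z},\qquad a_0\in\mathbb R,$$
and $M=M_0+M_1+M_2$ on $\Omega=\{|z|\le20,\ y>0\}$, with the following properties.

(a) $M_0$ is analytic on $|z|\le20$, and $|M_0-i|\le10^{-3}$ there.

(b) $M_1$ is analytic in $\Omega$, and its $C^\alpha$ norm on $\overline\Omega$ is at most $10^{-3}\Lambda$.

(c) $\operatorname{Im}(M_0+M_1)=\pi w$ on $[-20,20]$.

(d) $|M_2|\le C\sigma/\kappa\le10^{-3}$ for $y\ge\eta$. If $\sigma=0$, then $M_2=0$.

*Proof.* Let $I'=(-R/2,R/2]$. Split $D=D_{\rm in}+D_{\rm out}$ by restricting $\Upsilon-\Upsilon_k$ to $I'$ and to its complement. By (3.1) and Lemma 2.1(c,d), both $1/K$ and $|\Upsilon-\Upsilon_k|$ are $O(c_0R)$ on the closure of $I'$.

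For $|x|\le R/4$, Lemma 2.1(b) gives $|D|\lesssim c_0R/|y|$. Integration by parts gives the same bound for $D_{\rm in}$, and hence for $D_{\rm out}$. The function $D_{\rm out}$ is analytic for $|x|<R/2$ and real on the real axis. On the circle $|z|=R/4$ we have $|z^2-R^2/16|=R|y|/2$. The maximum principle for $(z^2-R^2/16)D_{\rm out}$ therefore gives
$$|D_{\rm out}(z)|\lesssim c_0,\qquad |z|\le R/8.$$

Next, $\mathcal C[w\mathbb 1_{I'}](z)=E_0(bz)+E_1(bz)$, where
$$E_s(\zeta)=\frac1\pi\int_{-1/2}^{1/2}\frac{w_s(t)}{t-\zeta}\,\mathrm dt.$$
Moving the path to the lower semicircle continues $E_0$ to a bounded analytic function on $|\zeta|\le1/4$. By the Plemelj–Privalov theorem, $E_1$ has $C^\alpha$ norm $O(\Lambda)$ on the closed upper half of that disc. The boundary value $E_0(0)+E_1(0)$ has imaginary part $1$; write it as $i-a_0$. Set
$$M_0=i+E_0(bz)-E_0(0)+D_{\rm out},\qquad M_1=E_1(bz)-E_1(0),\qquad M_2=\mathcal C[(\Upsilon-w\,\mathrm dt)\mathbb 1_{I'}].$$
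Then $D=M-F$, and (a)–(c) hold for small $b$ and $c_0$.

For $y\ge\eta$, the mass that $\Upsilon-w\,\mathrm dt$ places between $x$ and $t$ has modulus at most $\sigma\sqrt{2h|t-z|/\kappa}$. Integrating by parts gives $|M_2|\lesssim\sigma\sqrt{h/(\kappa y)}\le\sigma/\kappa$. ∎

So far $h$ is only the largest gap in $I_4$. We now show that the nodes cannot cluster nearby. In particular, they cannot begin to resolve the fine structure of a discrete $\Upsilon$. The proof adapts the barrier argument for nondegeneracy in obstacle problems.

**Lemma 3.5.** There is an absolute constant $\kappa$ for which the following hold in the setting of Lemma 3.4.

(a) If $|\theta_j|\le7/2$, then $\omega_j\asymp h$ and $|\theta_{j\pm1}-\theta_j|\asymp h$.

(b) $|F\pm i|\ge1/2$ on the strip $\Sigma=\{|x|\le3,\ |y|\le3\eta\}$.

(c) For $|x|\le3$ we have $|D(x+i)|\ge e^{-C/h}$, and $|F(x+iy)|\lesssim1$ for $\eta\le y\le1$.

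*Proof.* Until $\kappa$ is fixed at the end, all constants are absolute and independent of $\kappa$. Consider the harmonic function
$$u=\log\frac{2|F+i|}{|D|}=\log2+\log|F+i|-\log|G|+\log|p|^2 .$$
On $\Omega\cap\{y\ge\eta\}$ we have $|M-i|\le1/40$. Thus $|D|\le|F-i|+1/40<2|F+i|$, and $u>0$ there. Both $F+i$ and $G$ are Herglotz, so (1.1) gives
$$y\,\partial_yu\ge-2+\sum_j\frac{2y^2}{(x-\theta_j)^2+y^2}.\tag{3.2}$$

*Step 1: large values of $u$ force nodes.* We claim there is a constant $C_1>0$ with the following property. If $|x|\le6$, $64\eta\le y\le h$ and $u(x+iy)\ge C_1$, then every open subinterval of $[x-y,x+y]$ of length $y/4$ contains a node.

For large $C_1$, Harnack's inequality gives $u\ge\log20$ on $[x-y,x+y]\times[y/32,y/8]$. On this rectangle $|F-i|\le1/40+|F+i|/10$, so $|F-i|\le1/4$. If $(t-y/8,t+y/8)$ contained no node, termwise comparison would give
$$\tfrac34\le\operatorname{Im}F(t+iy/32)\le\tfrac12\operatorname{Im}F(t+iy/8)\le\tfrac58 .$$
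This proves the claim. In particular, at least eight nodes lie within distance $y$ of $x$. For such $x$ and $y$, (3.2) gives
$$u(x+iy)\ge C_1\quad\Longrightarrow\quad y\,\partial_yu(x+iy)\ge6.\tag{3.3}$$

*Step 2: a bound at height one.* Let $x_1$ be the midpoint of a longest gap in $[-4,4]$. By Step 1, $u(x_1+ih)<C_1$. Harnack's inequality in the disc with center $x_1+i$ and radius $1-h/2$ gives $u(x_1+i)\le4C_1/h$. A second application gives
$$u(x+i)\le C_2/h\qquad(|x|\le6)$$
for some $C_2\ge1$. This implies the first bound in (c).

Put $y_0=h/(2C_2)$, and take $\kappa$ small enough that $64\eta\le y_0$. Since $\partial_yu\ge-2/y$ and $y_0$ is small,
$$u\le\frac1{2y_0}+2\log\frac1{y_0}\le\frac1{y_0}\qquad\text{on }[-6,6]\times[y_0,1].$$

*Step 3: the barrier.* Fix $|x_*|\le5$. On $[x_*-1,x_*+1]\times[y_0,1]$ define the harmonic function
$$v=y_0^{-1}\big((x-x_*)^2-(y-y_0)^2+3(y-y_0)\big).$$
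On the top and the two sides, $v\ge1/y_0\ge u$. On the bottom, $v\ge0$ and $y_0\partial_yv=3$.

If the maximum of $u-v$ exceeded $C_1$, it would be attained on the bottom, at a point where $u>C_1$. By (3.3), $\partial_y(u-v)>0$ at that point, which is impossible at a maximum. Hence $u(x_*+iy_0)\le C_1$, and so $|D(x_*+iy_0)|\gtrsim1$.

*Step 4: weights and spacing.* Lemma 2.1(b) and the monotonicity of $K$ now give $K\lesssim1/h$ for $|x|\le5$, $|y|\le y_0$. For $|\theta_j|\le7/2$ it follows that $\omega_j\gtrsim h$. The reverse bound follows from Lemma 2.1(c) and (3.1).

On the same rectangle, $|l_j|^2\le\omega_jK\lesssim1$. Cauchy's estimate gives $|l_j'|\lesssim1/h$ on $[-4,4]$. As $l_j(\theta_j)=1$ and $l_j(\theta_{j\pm1})=0$, part (a) follows.

*Step 5: the strip.* Let $|x|\le3$. By (a) and Lemma 2.1(b,d), $|D|\lesssim h/y$. Hence $|F|\lesssim1+h/y$ for $\eta\le y\le1$, which completes (c) once $\kappa$ is fixed.

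Let $\theta$ be the node nearest to $x$, let $\omega$ be its weight, and write $F=\omega/(\theta-z)+F_1$. Separating the nodes in $[-7/2,7/2]$ from the others and using (a), we find
$$|F_1'(x+iy)|\lesssim1/h+\operatorname{Im}F(x+i)\lesssim1/h .$$
Since $F_1(x+ih)$ is bounded and $F_1(x)$ is real, we have $|F_1|\lesssim1$ and $\operatorname{Im}F_1\lesssim y/h$ for $0\le y\le h$.

Now let $0\le y\le3\eta$. If $|F(z)|\ge2$, then (b) holds at $z$. Otherwise $\omega/|\theta-z|\lesssim1$, and
$$\operatorname{Im}F(z)=\frac y\omega\Big|\frac\omega{\theta-z}\Big|^2+\operatorname{Im}F_1(z)\lesssim\frac yh\le3\kappa .$$
For small $\kappa$ this gives $0\le\operatorname{Im}F\le1/2$, so (b) again holds. The lower half of $\Sigma$ follows by symmetry. ∎

From now on $\kappa$ is fixed as in Lemma 3.5.

### 3.1. Density approximation

**Theorem 3.6.** There are constants $b,c_0,C>0$, depending only on $\alpha$, with the following property. Suppose Assumption 3.3 holds, $r\ge1$, and
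$$\varepsilon:=Cr\Big(\sigma+r^{2\alpha}\Lambda\,(h/R)^\alpha\Big)+\big(Crh/R\big)^{2r}\le1 .$$
Then every node $\theta_j\in I_1$ satisfies
$$\left|\frac{\omega_j}{w(\theta_j)\,\nabla_r\theta_j}-1\right|\le\varepsilon.\tag{3.4}$$
Moreover,
$$\left|\frac{\omega_j}{w(\theta_j)\,|\theta_{j\pm1}-\theta_j|}-1\right|\le C\big(\sigma+\Lambda(h/R)^\alpha+h/R\big).\tag{3.5}$$

*Proof.* Normalize as above, and then translate so that $\theta_j=0$. Put $\Delta=\sigma+r^{2\alpha}\Lambda h^\alpha$. By taking $C$ large, we may assume that $r\Delta$ and $rh$ are as small as needed.

*Step 1: a phase in the strip.* Let $W$ be $M_0$ plus the Taylor polynomial of $M_1$ at $0$ of degree $d=\lfloor\alpha\rfloor$. By Lemma 3.4, $W$ is analytic on $|z|\le3$, with $|W-i|\le1/100$ and $\operatorname{Im}W(0)=\pi w(\theta_j)$. For $|z|\le3$ and $y\ge\eta$,
$$|M-W|\le1/100\qquad\text{and}\qquad|M-W|\lesssim\sigma+\Lambda|z|^\alpha.\tag{3.6}$$
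Define
$$S=\frac{F-W}{F-W^\sharp}.$$
By Lemma 3.5(b), $S$ and $1/S$ are bounded and analytic on $\{|x|\le2,\ |y|\le3\eta\}$. On the real axis $|S|=1$, and $S=1$ exactly at the nodes. Thus $S=e^{2i\varphi}$, where $\varphi$ is analytic in this strip, real on the real axis, and $\varphi(0)=0$. Expanding at a pole of $F$ gives
$$\varphi'(\theta_{j+s})=\operatorname{Im}W(\theta_{j+s})/\omega_{j+s}>0 .$$
So $\varphi$ meets $\pi\mathbb Z$ only at nodes, and always crosses upward. For nodes in $[-2,2]$ we conclude that
$$\varphi(\theta_{j+s})=\pi s,\qquad\varphi'(0)=\pi w(\theta_j)/\omega_j\asymp1/h.\tag{3.7}$$

*Step 2: continuation to a disc.* Define
$$\widetilde S=\frac{F-M}{F-W^\sharp}=\frac{-D}{F-W^\sharp}.$$
In the upper half of $|z|<3$, the denominator has imaginary part at least $0.99$. By Lemma 2.1(a), $\widetilde S$ is analytic and has no zeros there. Also $|\widetilde S|\le4$ for $y\ge\eta$.

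For $|x|\le2$ and $\eta\le y\le3\eta$, set
$$g=\frac1{2i}\operatorname{Log}\frac{\widetilde S}S=\frac1{2i}\operatorname{Log}\Big(1+\frac{W-M}{F-W}\Big).$$
By (3.6) this is well defined, and $|g|\lesssim\sigma+\Lambda|z|^\alpha$. The function $\widetilde\varphi=\varphi+g$ is a branch of $(2i)^{-1}\log\widetilde S$. It therefore extends analytically to $\{|z|<2,\ y>\eta\}$, with $\operatorname{Im}\widetilde\varphi\ge-\log2$.

Let $\Gamma$ be the segment from $-2+2i\eta$ to $2+2i\eta$, and let
$$H(z)=\frac1{2\pi i}\int_\Gamma\frac{g(\zeta)}{\zeta-z}\,\mathrm d\zeta .$$
The limits of $H$ from above and below $\Gamma$ differ by $g$. Hence the formulas
$$f=\varphi-H-H^\sharp\quad(|y|<2\eta),\qquad f=\widetilde\varphi-H-H^\sharp\quad(y>2\eta),$$
together with reflection, define an analytic function on $|z|<2$ that is real on the real axis.

For $y>0$ we have $\operatorname{Im}f\ge-C(1+|\log|y-2\eta||)$. The negative part of $\operatorname{Im}f$ thus has integral $O(1)$ over the upper unit semicircle. Write $f=\sum f_sz^s$ with real $f_s$. As in Rogosinski's bound for typically real functions [Rog32], the inequality $|\sin s\vartheta|\le s\sin\vartheta$ gives, for $s\ge1$,
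$$|f_s|=\frac2\pi\left|\int_0^\pi\operatorname{Im}f(e^{i\vartheta})\sin s\vartheta\,\mathrm d\vartheta\right|\le\frac{2s}\pi\int_0^\pi|\operatorname{Im}f(e^{i\vartheta})|\sin\vartheta\,\mathrm d\vartheta\le s(f_1+C).\tag{3.8}$$

*Step 3: the correction.* On $\Gamma$ split $g=g_1+g_2$ with $|g_1|\lesssim\sigma$ and $|g_2|\lesssim\Lambda|\zeta|^\alpha$. Split $H=H_1+H_2$ accordingly. On the real axis, $|H_1'|\lesssim\sigma/h$.

Let $P$ be the Taylor polynomial of $H_2$ at $0$ of degree $d$. Its coefficients are $O(1)$, because $\int_\Gamma|\zeta|^{\alpha-s-1}|\mathrm d\zeta|\lesssim1$ for $s\le d$. For real $|x|\le rh$ and $\zeta\in\Gamma$ we have $|\zeta|\lesssim r|\zeta-x|$, so
$$|H_2^{(d+1)}(x)|\lesssim\Lambda r^\alpha\int_\Gamma|\zeta-x|^{\alpha-d-2}|\mathrm d\zeta|\lesssim\Lambda r^\alpha h^{\alpha-d-1}.$$
Taylor's theorem gives $|(H_2-P)'(x)|\lesssim\Lambda r^{2\alpha}h^{\alpha-1}$.

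Let $\psi$ be $f+P+P^\sharp$ minus its value at $0$. Since $\varphi=f+H+H^\sharp$ on the real axis,
$$\varphi(0)=\psi(0)=0,\qquad|\varphi'(x)-\psi'(x)|\lesssim\Delta/h\quad(|x|\le rh).\tag{3.9}$$
By (3.7), the number $a=\psi'(0)$ satisfies
$$a=\frac{\pi w(\theta_j)}{\omega_j}\big(1+O(\Delta)\big)\asymp\frac1h.\tag{3.10}$$

*Step 4: inversion.* Since $a$ is large, (3.8) shows that the $s$-th coefficient of $\psi$ is at most $2sa$ in modulus. Hence $|\psi'/a-1|\le1/2$ for $|z|\le1/20$. It follows that $X(t)=\psi^{-1}(\pi t)$ is analytic for $|t|\le T:=a/(50\pi)$, with $|X|\le1/20$ and $X'(0)=\pi/a$.

For $|s|\le r$ we have $|\theta_{j+s}|\le|s|h$. Equations (3.7) and (3.9) give
$$|\theta_{j+s}-X(s)|\le\frac2a\,|\psi(\theta_{j+s})-\pi s|\lesssim|s|h\Delta.\tag{3.11}$$
As $|c_s|\le1/s$, we obtain $|\nabla_r\theta_j-\nabla_rX(0)|\lesssim rh\Delta$. Since $T\ge2r$, Hermite's formula for the interpolation error gives
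$$|X'(0)-\nabla_rX(0)|=\frac{(r!)^2}{2\pi}\left|\oint_{|t|=T}\frac{X(t)\,\mathrm dt}{t^2\prod_{s=1}^r(t^2-s^2)}\right|\le\frac1T\Big(\frac{2r}T\Big)^{2r}.$$
Thus $\nabla_r\theta_j=(\pi/a)\big(1+O(r\Delta)+O((2r/T)^{2r})\big)$. Together with (3.10) and $T\asymp1/h$, this proves (3.4).

For (3.5), take $r=1$ in (3.10) and (3.11), and use $X(\pm1)=\pm X'(0)+O(T^{-2})$. ∎

Decreasing $c_0$ does not affect $C$, so we may assume that $c_0$ is small in terms of $C$. The analytic case then gives the derivative rule with exponential accuracy.

**Corollary 3.7.** Let $\Upsilon$ be any positive measure with finite moments. Suppose that on $I$ it has a density $w$, with $w(x_0)>0$, that extends analytically to $|z-x_0|<R$ and satisfies $|w|\le2w(x_0)$ there. Suppose $\operatorname{gap}(I)\le c_0R$, and let $N$ be the number of nodes in $I_1$. Then, with $r=\lfloor R/(eCh)\rfloor$,
$$\left|\frac{\hat w_j}{w(\theta_j)}-1\right|\le e^{-cN}\qquad\text{for all }\theta_j\in I_1.$$
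All constants are absolute.

*Proof.* Apply Theorem 3.6 with $\alpha=1/2$ and $\Lambda=\sigma=0$. It gives error at most $e^{-2r}$, and $r\asymp R/h\asymp N$ by Lemma 3.5(a). ∎

We extend the estimator between the nodes as follows. On $[\theta_j,\theta_{j+1})$, let $\hat w$ be the polynomial interpolating the estimates at $\theta_{j-r+1},\dots,\theta_{j+r}$, with its values clipped to the range
$$\Big[0,\ \frac{2\min(\omega_j,\omega_{j+1})}{\theta_{j+1}-\theta_j}\Big].\tag{3.12}$$
Set $\hat w=0$ wherever this is undefined.

**Corollary 3.8.** Under Assumption 3.3, for each fixed $r>\alpha/2$,
$$\sup_{I_{1/2}}|\hat w/w-1|\le C_{\alpha,r}\big(\sigma+\Lambda(h/R)^\alpha+(h/R)^{2r}\big).$$

*Proof.* By (3.5) and Lemma 3.4(a–c), the upper limit in (3.12) lies between $w$ and $3w$. So clipping does not increase the error, and the claim is trivial unless $\sigma$ and $h/R$ are small in terms of $r$.

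In that case the interpolation nodes lie in $I_1$ and have spacing $\asymp h$. Their Lebesgue constant is therefore $O_r(1)$. Near these nodes, Taylor's theorem approximates $w$ by a polynomial of degree less than $2r$, with relative error $O_r(\Lambda(h/R)^\alpha+(h/R)^{2r})$. Combining this with (3.4) gives the result. ∎

### 3.2. Random starting vectors

**Theorem 3.9.** Run Algorithm 1.1 on a matrix with more than $k$ distinct eigenvalues, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Theorem 3.6 and Corollary 3.8 hold for its output, simultaneously for all $x_0$, $R$ and $w$, with $\sigma$ replaced in both hypotheses and conclusions by
$$\sigma_\Phi(h)+6\sqrt{\frac{\ln(2n^2/\delta)}{m\,n\,w(x_0)\,h}}.$$

*Proof.* Let $\mathbf P$ be the spectral projector of an interval $J$. Write $\mathbf v=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Then $\mathbf v^{\mathsf T}\mathbf P\mathbf v=\mathbb E[\mathbf g^{\mathsf T}\mathbf P\mathbf g/n\mid\mathbf v]$.

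By Jensen's inequality, the moment generating function of $mn\langle\Psi_\ell\rangle(J)$ is at most that of a chi-squared variable with $mn\Phi(J)$ degrees of freedom. The Chernoff bound of [LM00, Lemma 1] therefore applies. With probability at least $1-2e^{-t}$,
$$|\langle\Psi_\ell\rangle(J)-\Phi(J)|\le2\sqrt{\frac{\Phi(J)\,t}{mn}}+\frac{2t}{mn}.$$
There are at most $n^2$ distinct nonzero projectors. Taking $t=\ln(2n^2/\delta)$, the bound holds for all $J$ with probability at least $1-\delta$.

Work on this event, and put $\nu=t/(mnw(x_0)h)$. The hypothesis implies $\nu\le1$ and $\sigma_\Phi(h)\le1$. Hence $\Phi(J)\le4w(x_0)(h+|J|)$ for $J\subset I$, and
$$\sigma_{\langle\Psi_\ell\rangle}(h)\le\sigma_\Phi(h)+4\sqrt\nu+2\nu\le\sigma_\Phi(h)+6\sqrt\nu .\qquad∎$$

The quantity $nw(x_0)h$ is roughly the number of eigenvalues between consecutive nodes. A single starting vector thus suffices when this number is large compared with $\ln(n/\delta)$. Since $h\ge8bR/(k+1)$, the sampling term can also be bounded before the algorithm is run.

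### 3.3. Optimality

We now show that the observed spacing $h$ is the true resolution of the moment data, for each individual measure.

**Theorem 3.10.** Let $\Upsilon$ be a compactly supported probability measure satisfying Assumption 3.3 with $\sigma=0$, and let $0<L\le1$. In each case below there is a compactly supported probability measure $\widetilde\Upsilon$ with the same moments as $\Upsilon$ through degree $2k+1$, and with a density $\widetilde w$ on the interior of $I_2$ that has the stated properties.

(a) The function $t\mapsto(\widetilde w-w)(x_0+Rt)/w(x_0)$ has $C^\alpha[-2b,2b]$ norm at most $L$, and
$$\widetilde w(\theta_j)/w(\theta_j)-1\ge cL(h/R)^\alpha\qquad\text{for all }\theta_j\in I_1.$$

(b) If $\Lambda=0$, the function $\widetilde w-w$ is analytic and bounded by $Lw(x_0)$ on $|z-x_0|<bR$, and
$$\widetilde w(\theta_j)/w(\theta_j)-1\ge Le^{-CR/h}\qquad\text{for all }\theta_j\in I_1.$$

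*Proof.* Normalize as before. Now $M=M_0+M_1$ is $C^\alpha$ up to the real axis. Put $B=|G(i)|$.

*Step 1: the size of $p$.* We claim that
$$|p|^2(1+|F|)^2\asymp B\qquad\text{on }\Sigma.\tag{3.13}$$
Fix $|x|\le3$ and define $Y(z)=-G(z)\big(F(z)-\overline{M(x)}\big)$. Both $G$ and the second factor are Herglotz, so $\operatorname{Log}Y$ is analytic in the upper half-plane and $|\operatorname{Arg}Y|<\pi$. At a point $t\in[-4,4]$ that is not a node,
$$Y(t)=p(t)^2\,|F(t)-M(x)|^2\Big(1+\frac{M(x)-M(t)}{F(t)-M(x)}\Big).$$
Hence $|\operatorname{Arg}Y(t)|\lesssim|t-x|^{\min(\alpha,1)}$. For $0<y\le1$, the Herglotz representation gives
$$\operatorname{Log}Y(x+iy)-\operatorname{Log}Y(x+i)=\frac1\pi\int_{\mathbb R}\operatorname{Arg}Y(t)\Big(\frac1{t-x-iy}-\frac1{t-x-i}\Big)\mathrm dt=O(1).$$
Here we used that the kernel is at most $\min(2|t-x|^{-1},|t-x|^{-2})$ in modulus.

By (1.1) and Lemma 3.5(c), $|Y(x+i)|\asymp B$. By Lemma 3.5(b), $|Y|\asymp|p|^2(1+|F|)^2$ at $x+iy$ when $0<y\le3\eta$. Symmetry and continuity now give (3.13).

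*Step 2: a perturbation that preserves moments.* On $L^2(\Upsilon)\oplus L^2([-4,4],\mathrm dt)$, let $\xi=p\oplus0$ and $\chi=0\oplus1$. For $\gamma>0$, add $\sqrt\gamma(\xi\chi^*+\chi\xi^*)$ to the operator of multiplication by $t$. The result is bounded and self-adjoint. Let $\widetilde\Upsilon$ be its spectral measure for the vector $1\oplus0$.

Put $Z=\mathcal C[\mathbb 1_{[-4,4]}\mathrm dt]$. A Schur complement, the Sherman–Morrison formula and Lemma 2.1(a) give
$$V:=\mathcal C[\widetilde\Upsilon-\Upsilon]=\frac{\gamma Z\,(pD)^2}{1-\gamma ZG}=\frac{\gamma Z\,p^2(M-F)^2}{1-\gamma Z\,p^2(M-F)}.$$
At infinity $pD=O(z^{-k-1})$ and $Z=O(z^{-1})$. So $V=O(z^{-2k-3})$, and the moments agree through degree $2k+1$.

If $\gamma B$ is small, (3.13) shows that $V$ extends continuously to $[-2,2]$. Stieltjes inversion gives $\widetilde w-w=\pi^{-1}\operatorname{Im}V$ there. At a node we have $p^2=p^2F=0$, $p^2F^2\asymp B$ and $\operatorname{Im}Z=\pi$. Therefore
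$$\widetilde w(\theta_j)-w(\theta_j)\asymp\gamma B.\tag{3.14}$$

*Step 3: smoothness.* The polynomials $p^2$, $p^2F$ and $p^2F^2$ are $O(B)$ on $\Sigma$. By Cauchy's estimates, their restrictions to $[-2,2]$ have $C^\alpha$ norm $O(B)$ as functions of $x/h$. In the same variable, $M$ and $Z$ have norm $O(1)$. Since $C^\alpha$ is an algebra,
$$\|V\|_{C^\alpha[-2,2]}\lesssim\gamma Bh^{-\alpha}$$
in the variable $x$. Choosing $\gamma B=cLh^\alpha$ and using (3.14) proves (a).

For (b), $M=M_0$ and $Z$ continue to bounded analytic functions on $\{|x|\le3,\ |y|\le1\}$. On this rectangle, Lemma 3.5(c) gives
$$|p(x+iy)|^2\le|p(x+i)|^2=|G(x+i)|/|D(x+i)|\lesssim Be^{C/h}.$$
Using (3.13) on $\Sigma$ and the boundedness of $F$ off $\Sigma$, we get $|p|^2(1+|F|)^2\lesssim Be^{C/h}$ throughout. Choose $\gamma B=cLe^{-C/h}$. Then $\widetilde w-w=(V-V^\sharp)/(2\pi i)$ is analytic and bounded as required, and (3.14) proves (b). ∎

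Up to a constant rescaling of the window, these bounds match Theorem 3.6 and Corollary 3.7. The best error guarantee available from the moments is $\Theta((h/R)^\alpha)$ for $C^\alpha$ densities and $e^{-\Theta(N)}$ for analytic densities. The lower bounds apply to KPM with any damping and any reference measure, including $\Upsilon$ itself. As in the upper bounds, the measure is unconstrained outside the window, and $\widetilde\Upsilon$ may have larger support than $\Upsilon$.

Adaptive queries do not avoid this limit. The passage from moments to queries follows [CDLLN23] and [MMSUW26, Proposition 3.1].

**Corollary 3.11.** Let $\Upsilon,\widetilde\Upsilon$ be as in Theorem 3.10, and let $\tau>0$. For all large $n$ there are two $n\times n$ diagonal matrices whose CESMs are uniformly within $\tau$ of $\Upsilon$ and $\widetilde\Upsilon$ on $I_1$, with the following property. After conjugation by a Haar orthogonal matrix, the outputs of any algorithm making $q\le k/2-1$ adaptive matrix-vector products are within $\tau$ in total variation on the two inputs.

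In particular, fix $\theta_j\in I_1$. On one of the two inputs, the algorithm misses the density at $\theta_j$ by at least $|\widetilde w(\theta_j)-w(\theta_j)|/2$ with probability at least $(1-\tau)/2$.

*Proof.* Replace $\Upsilon$ and $\widetilde\Upsilon$ by Gaussian rules of a large fixed order. These have the same moments through degree $2k+1$. By weak convergence they are within $\tau/2$ of $\Upsilon$ and $\widetilde\Upsilon$ on $I_1$. For a rule with nodes $t_a$ and weights $\pi_a$, let $\mathbf D$ have the eigenvalue $t_a$ with multiplicity $n\pi_a+O(1)$, and let $\mathbf A$ be its Haar conjugate.

By [CDLLN23, Lemma 39], for large $n$ the transcript of the algorithm can be simulated, without knowledge of $\mathbf D$, from the blocks $\mathbf A^s\mathbf G$ with $s\le q+1$. Here $\mathbf G$ is an independent $n\times(q+1)$ Gaussian matrix. By rotational invariance, it suffices to compare the joint laws of
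$$\mathbf G^{\mathsf T}\mathbf D^s\mathbf G=\sum_at_a^s\mathbf W_a,\qquad s\le2q+2,$$
where the $\mathbf W_a$ are independent Wishart matrices.

By the local central limit theorem, $n^{-1/2}(\mathbf W_a-n\pi_a\mathbf I)$ converges in total variation to a centered Gaussian, whose covariance is $\pi_a$ times a fixed covariance. The centering and the limiting joint law of the sums therefore depend only on moments through degree $4q+4\le2k$. These agree for the two inputs. ∎

## 4. Examples

We apply the bounds to two idealized spectra suggested by the experiments in [CTU22]. Constants in this section may depend on the measure.

### 4.1. Bands and spikes

A *band* of $\Upsilon$ is an interval $[a,a']$, at positive distance from the rest of the support, on which $\Upsilon$ has density $\sqrt{(x-a)(a'-x)}$ times a function that is positive and analytic on $[a,a']$.

**Corollary 4.1.** Let $\Upsilon$ be compactly supported and let $r=2$. On each band, $\int_a^{a'}|\hat w-w|=O(k^{-3})$. If the support consists of finitely many bands, then $\int_{\mathbb R}|\hat w-w|=O(k^{-3})$.

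*Proof.* Let $x$ lie in the band, at distance $d$ from its nearer endpoint. For the semicircle weight on the band, the minimum defining $1/K(x)$ in degree $s$ is $O((d+s^{-2})/s)$. Take its minimizer with $s=\lfloor\beta k\rfloor$, which is at most $C^s$ on the support of $\Upsilon$. Multiply it by $(1-(t-x)^2/\rho^2)^{\lfloor k/4\rfloor}$, where $\rho$ is the diameter of the support. For small $\beta$, the product is exponentially small on the rest of the support. Hence, for $\Upsilon$,
$$1/K(x)\lesssim(d+k^{-2})/k.\tag{4.1}$$
By Lemma 2.1(c), the mass of a node-free interval is at most the sum of $1/K$ at its endpoints. So gaps at distance $d\ge k^{-2}$ from the edge have length $O(\sqrt d/k)$.

The density is $(cd,0)$-regular at $x$. For $d\ge Ck^{-2}$, Corollary 3.8 with $\alpha=1/2$ gives
$$|\hat w(x)-w(x)|\lesssim\sqrt d\,(k^2d)^{-2},$$
which integrates to $O(k^{-3})$.

The rest of the band has mass $O(k^{-3})$. Every cell $[\theta_j,\theta_{j+1})$ meeting it has an endpoint in the band within $O(k^{-2})$ of an edge. By (4.1) and Lemma 2.1(c), such nodes have total weight $O(k^{-3})$. The clipping (3.12) then bounds the integral of $\hat w$ over these cells by $O(k^{-3})$.

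Finally, a gap in the support contains at most one node. If the support consists of bands, every cell meeting a gap has therefore already been counted. ∎

The estimator is given no information about the edges, and the first bound allows spikes anywhere away from the band.

For comparison, suppose the support consists of at least two bands, scaled to lie in $[-1,1]$. A Chebyshev KPM density of degree $2k$, with any damping, is orthogonal to $T_s$ for $s>2k$. Its $L^1$ error is thus at least $\sup_{s>2k}|\int T_s\,\mathrm d\Upsilon|$. By the standard endpoint asymptotics of Fourier integrals, this moment is $s^{-3/2}$ times a nonzero trigonometric sum over the interior edges, plus $o(s^{-3/2})$. The KPM error is therefore $\Omega(k^{-3/2})$.

### 4.2. Tails

The standard normal density is a common model for the spectrum of a large spin system. It is $(R,0)$-regular at $x$ with $R=1/(2+2|x|)$, and the Gauss–Hermite nodes have spacing $\asymp k^{-1/2}$ for $|x|\le\sqrt k$. Corollary 3.7 gives relative error at most
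$$\exp\!\big(-c\sqrt k/(1+|\theta_j|)\big)\qquad\text{for }|\theta_j|\le c\sqrt k .$$
This range includes points where the density is exponentially small in $k$.

## 5. Outlook

Wherever a measure is close to a smooth density and the nodes have reached it, the Gaussian rule determines that density to essentially the accuracy its moments permit. No bandwidth or reference measure has to be chosen.

Three questions remain. Our constants are far from practical, and explicit ones would turn Theorem 3.6 into a stopping criterion. Our lower bounds concern the large-$n$ regime, so they do not settle the best balance between $m$ and $k$ when sampling error dominates. Finally, Theorem 3.6 tolerates perturbations of the measure on scales well below $h$. This suggests that it can be extended to the Lanczos algorithm in finite precision, which we have not analyzed.
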